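# A short proof of the controllability criterion for networked SISO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns directed and weighted networks of identical single-input/single-output (SISO) linear time-invariant (LTI) nodes, in which at least one node has no external input. Wang, Chen, Wang and Tang characterized the controllability of such networks by four conditions. We prove their theorem at full strength using only the Popov–Belevitch–Hautus (PBH) test and a dimension count. The count shows that, at each frequency, the PBH equations of a controllable network leave one scalar unknown per node. This yields the observability condition, and the other three conditions are read off from one small matrix, in both directions at once. Under the same assumptions, we deduce a criterion in terms of the eigenvalues of the topology, and we recover the known criteria for trees driven at the root and for cycles driven at one node.

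## 1. Introduction

Whether an interconnection of dynamical systems can be controlled is an old question, going back to the work of Gilbert on composite systems [1]. For networks with one-dimensional nodes, it has been studied through matchings in the underlying graph [2]. For higher-dimensional nodes, the answer also depends on the node dynamics and on the way the nodes are coupled.

Wang, Chen, Wang and Tang [3, Theorem 5] settled the case of identical SISO nodes with at least one node free of external input. Their theorem allows any topology, and the coupling and the control may enter a node through different vectors. Its proof has several parts. Two preliminary theorems and a lemma give the necessity of two conditions, two constructions of null vectors give the necessity of the other two, and a separate two-case computation gives sufficiency. The same scheme is followed in [4].

Other methods reduce network controllability to tests of smaller size. Hara, Hayakawa and Sugata [5] treated homogeneous SISO networks. Fuhrmann and Helmke [6] extended their work to heterogeneous networks by means of polynomial matrices and strict system equivalence, and Trumpf and Trentelman [7] gave general conditions together with a simple specialization to homogeneous SISO networks. Closest to the present argument is the work of Zhou [8] and of Zhang and Zhou [9], who reduce the PBH test one subsystem at a time. In particular, [9] uses bases of the left null spaces of the subsystem matrices, and we use the same device.

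The contribution of this paper is a simpler proof of the theorem of [3]. It rests on two observations: 1) counting equations forces the local null space to be a line, which is exactly observability of the node; 2) the remaining three conditions form a single rank condition, written for two choices of a vector spanning that line. The proof needs no auxiliary lemma, no separate converse, and no polynomial matrix theory or canonical form.

Section 2 fixes the notation and the model. Section 3 gives the proof and its consequences, and Section 4 concludes.

## 2. Preliminaries and the networked system

### 2.1 Preliminaries

We write $\sigma(F)$ for the spectrum of a square matrix $F$, $\otimes$ for the Kronecker product, and $e_i$ for the $i$th unit column vector. Left eigenvectors are nonzero complex row vectors.

The only result quoted in the proofs is the following classical one [10].

**PBH test.** *Let $F$ be a real or complex $k\times k$ matrix. A pair $(F,G)$ is controllable if and only if, for every $s\in\mathbb C$, the equation $\alpha[sI-F,\ G]=0$ has only the solution $\alpha=0$. Equivalently, $\alpha G\ne0$ for every left eigenvector $\alpha$ of $F$. A pair $(F,K)$ is observable if and only if $\begin{bmatrix}sI-F\\K\end{bmatrix}$ has rank $k$ for every $s\in\mathbb C$.*

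### 2.2 The networked system model

The network has $N\ge2$ nodes, governed by

$$
\dot x_i=Ax_i+\sum_{j=1}^N\beta_{ij}HCx_j+\delta_iBu_i,\qquad i=1,\dots,N,
$$

with $A\in\mathbb R^{n\times n}$, $B,H\in\mathbb R^{n\times1}$ and $C\in\mathbb R^{1\times n}$. The real weight $\beta_{ij}$ is nonzero exactly when there is an edge from $j$ to $i$, and $\delta_i\in\{0,1\}$ records whether node $i$ has an external input. Put

$$
L=[\beta_{ij}],\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_N),\qquad \mathfrak U=\{i:\delta_i=1\}.
$$

Stacking the states and the inputs gives

$$
\dot X=\Phi X+\Psi U,\qquad \Phi=I_N\otimes A+L\otimes HC,\qquad \Psi=\Delta\otimes B. \tag{1}
$$

As in [3], for $s\in\sigma(A)$ let $\Gamma(s)$ be the set of $n\times N$ matrices $\kappa=[\alpha_1^T,\dots,\alpha_N^T]$ such that the row vectors $\alpha_i\in\mathbb C^{1\times n}$ satisfy

$$
\alpha_i(sI-A)=0\quad(1\le i\le N),\qquad \alpha_iB=0\quad(i\in\mathfrak U).
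$$

For $s\notin\sigma(A)$, let

$$
\gamma=C(sI-A)^{-1}H,\qquad \eta=C(sI-A)^{-1}B.
$$

## 3. Main Results

### 3.1 A general network topology

**Theorem 1** (Wang, Chen, Wang and Tang). *Let $|\mathfrak U|<N$. The SISO networked system (1) is controllable if and only if*

1. *$(A,H)$ is controllable;*
2. *$(A,C)$ is observable;*
3. *$\kappa L\ne0$ for every $s\in\sigma(A)$ and every nonzero $\kappa\in\Gamma(s)$;*
4. *$\operatorname{rank}[I-\gamma L,\ \eta\Delta]=N$ for every $s\notin\sigma(A)$.*

*Proof.* Fix $s\in\mathbb C$ and put

$$
V=\{(\xi,d)\in\mathbb C^{1\times n}\times\mathbb C:\ \xi(sI-A)=dC\}.
$$

This is the left null space of the $(n+1)\times n$ matrix $\begin{bmatrix}sI-A\\-C\end{bmatrix}$. Hence $\dim V\ge1$, and condition 2 says that $\dim V=1$ for every $s$.

For $\alpha=[\alpha_1,\dots,\alpha_N]$, the $i$th block of $\alpha(sI-\Phi)$ is $\alpha_i(sI-A)-\big(\sum_j\beta_{ji}\alpha_jH\big)C$. So the solutions of $\alpha[sI-\Phi,\ \Psi]=0$ correspond one-to-one to the $N$-tuples of pairs $(\alpha_i,w_i)\in V$ satisfying

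$$
w_i=\sum_{j}\beta_{ji}\alpha_jH\quad(1\le i\le N),\qquad \alpha_iB=0\quad(i\in\mathfrak U). \tag{2}
$$

These are $N+|\mathfrak U|<2N$ homogeneous scalar equations in $N\dim V$ unknowns, so they have a nonzero solution if $\dim V\ge2$. Thus controllability implies condition 2, and we may assume that condition from now on.

Let $(\xi,d)$ span $V$, and put $h=\xi H$ and $b=\xi B$. Writing $(\alpha_i,w_i)=z_i(\xi,d)$ and $z=[z_1,\dots,z_N]$ turns (2) into $z[dI-hL,\ b\Delta]=0$. The network therefore passes the PBH test at $s$ if and only if

$$
\operatorname{rank}[\,dI-hL,\ \ b\Delta\,]=N. \tag{3}
$$

If $s\notin\sigma(A)$, take $(\xi,d)=(C(sI-A)^{-1},1)$. Then (3) is condition 4 at $s$.

If $s\in\sigma(A)$, take $d=0$ and let $\xi$ be a left eigenvector of $A$ for $s$. Since $V$ is a line, $\xi$ is unique up to scale, so $\Gamma(s)=\{\xi^Tz:\ bz\Delta=0\}$. Since $\operatorname{rank}\Delta<N$, (3) holds if and only if $h\ne0$ and no nonzero $z$ satisfies both $zL=0$ and $bz\Delta=0$. The first requirement is the PBH test for condition 1 at $s$, and the second is condition 3 at $s$. ∎

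**Remark 3.1.** The hypothesis $|\mathfrak U|<N$ is used twice, in the count and in the conclusion $h\ne0$. It cannot be dropped. If $\Delta=I$, $H=0$, $C=0$ and $(A,B)$ is controllable, then (1) is controllable although conditions 1 and 2 both fail.

**Remark 3.2.** Off $\sigma(A)$, one may also span $V$ by $(C\operatorname{adj}(sI-A),\ \det(sI-A))$. The matrix in (3) then takes the polynomial form familiar from coprimeness tests such as those of [6]. Working at one value of $s$ at a time makes that theory unnecessary here, and it lets observability be derived within the same argument.

Condition (3) also gives a criterion that involves neither $\Gamma(s)$ nor transfer functions. Related eigenvalue conditions for diagonalizable $L$ appear in [11, 12]. Here $L$ is arbitrary.

**Corollary 3.1.** *Let $|\mathfrak U|<N$. The SISO networked system (1) is controllable if and only if $(A,C)$ is observable and the pairs $(A,H)$, $(L,\Delta)$ and $(A+\lambda HC,B)$, for all $\lambda\in\sigma(L)$, are controllable.*

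*Proof.* Suppose that (1) is controllable. Theorem 1 gives the conditions on $(A,C)$ and $(A,H)$. Let $z$ be any left eigenvector of $L$, with eigenvalue $\lambda$, and let $\xi$ be any left eigenvector of $A+\lambda HC$. Then $z\otimes\xi$ is a left eigenvector of $\Phi$, so

$$
0\ne(z\otimes\xi)\Psi=(z\Delta)\otimes(\xi B).
$$

Hence $z\Delta\ne0$ and $\xi B\ne0$, which gives the remaining conditions.

Conversely, assume the listed conditions and suppose that (3) fails at some $s$. Then $dz=hzL$ and $bz\Delta=0$ for some $z\ne0$. If $h=0$, then $d=0$, so $\xi$ is a left eigenvector of $A$ with $\xi H=0$, which is excluded. Thus $h\ne0$, and $z$ is a left eigenvector of $L$ with eigenvalue $\lambda=d/h$. Also $\xi\neq0$ and $\xi(sI-A)=dC=\lambda\xi HC$, so $\xi$ is a left eigenvector of $A+\lambda HC$. It follows that $z\Delta\ne0$ and $b\ne0$, a contradiction. ∎

**Remark 3.3.** The argument with $z\otimes\xi$ uses neither the SISO assumption nor $|\mathfrak U|<N$. It therefore also proves [3, Theorem 4], which says that $(L,\Delta)$ must be controllable in any controllable network of identical multi-input/multi-output nodes.

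The criteria of [3] for two special topologies now follow quickly.

### 3.2 Trees

**Corollary 3.2.** *Let the topology be a tree whose edges point away from the root, and let the root be the only node with an external input. The SISO networked system (1) is controllable if and only if the tree is a chain, $(A,B)$ and $(A,H)$ are controllable, and $(A,C)$ is observable.*

*Proof.* If the tree is not a chain, at least two nodes have no outgoing edge. Then $L$ has two zero columns, so $\operatorname{rank}[L,\ \Delta]\le N-1$ and $(L,\Delta)$ is uncontrollable.

For the chain $1\to2\to\cdots\to N$, the vector $L^ke_1$ is a nonzero multiple of $e_{k+1}$ for $0\le k<N$. So $(L,\Delta)$ is controllable, and moreover $\sigma(L)=\{0\}$. In both cases Corollary 3.1 gives the claim. ∎

### 3.3 Cycles

Let the topology be the cycle $1\to2\to\cdots\to N\to1$, and let $\beta=\beta_{1N}\prod_{i=1}^{N-1}\beta_{i+1,i}\ne0$ be the product of its weights.

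**Corollary 3.3.** *Let $\mathfrak U=\{1\}$. The SISO cycle networked system (1) is controllable if and only if $(A,H)$ is controllable, $(A,C)$ is observable, and no $s\notin\sigma(A)$ satisfies both $\beta\gamma^N=1$ and $\eta=0$.*

*Proof.* Condition 3 of Theorem 1 holds because $L$ is invertible. Since $\det(I-\gamma L)=1-\beta\gamma^N$, condition 4 can fail at $s$ only if $\beta\gamma^N=1$. In that case the nonzero left null vectors $z$ of $I-\gamma L$ are left eigenvectors of $L$. They satisfy $z\Delta\ne0$, because $(L,\Delta)$ is controllable by the argument used for the chain. Condition 4 then fails exactly when $\eta=0$. ∎

**Remark 3.4.** In [3, Theorem 6], the last condition is written as

$$
\operatorname{rank}[I-\beta\gamma^{N-1}H\xi,\ B]=n\quad\text{for all }s\notin\sigma(A),\qquad \xi=C(sI-A)^{-1}.
$$

The two forms agree. Indeed, $\xi\ne0$ by observability, every left null vector of $I-\beta\gamma^{N-1}H\xi$ is a multiple of $\xi$, and

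$$
\xi[I-\beta\gamma^{N-1}H\xi,\ B]=[(1-\beta\gamma^N)\xi,\ \eta].
$$

## 4. Conclusions

We have given a short proof of the controllability theorem of [3] for networks of identical SISO LTI nodes in which some node has no external input. Observability of the node follows from counting the equations in (2), and the other three conditions are the rank condition (3) on and off the spectrum of $A$. The same rank condition yields an eigenvalue criterion for arbitrary topologies, as well as the criteria for root-driven trees and single-input cycles.

## References

Statement numbers for [3] refer to the preprint.

[1] E. G. Gilbert. Controllability and observability in multivariable control systems. *SIAM J. Control*, 1:128–151, 1963.

[2] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási. Controllability of complex networks. *Nature*, 473:167–173, 2011.

[3] L. Wang, G. Chen, X. Wang and W. K. S. Tang. Controllability of networked MIMO systems. arXiv:1505.01255, 2015. Journal version: *Automatica*, 69:405–409, 2016.

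[4] L. Xiang, P. Wang, F. Chen and G. Chen. Controllability of directed heterogeneous networked MIMO systems. arXiv:1812.03302, 2018.

[5] S. Hara, T. Hayakawa and H. Sugata. LTI systems with generalized frequency variables: a unified framework for homogeneous multi-agent dynamical systems. *SICE J. Control Meas. Syst. Integr.*, 2:299–306, 2009.

[6] P. A. Fuhrmann and U. Helmke. Reachability, observability and strict equivalence of networks of linear systems. *Math. Control Signals Systems*, 25, 2013. doi:10.1007/s00498-012-0104-0.

[7] J. Trumpf and H. L. Trentelman. Controllability and stabilizability of networks of linear systems. *IEEE Trans. Automat. Control*, 64:3391–3398, 2019.

[8] T. Zhou. On the controllability and observability of networked dynamic systems. *Automatica*, 52:63–75, 2015. arXiv:1401.4335.

[9] Y. Zhang and T. Zhou. Structural controllability of a networked dynamic system with LFT parameterized subsystems. arXiv:1806.03479, 2018.

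[10] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 31:443–448, 1969.

[11] Y. Hao, Z. Duan and G. Chen. Further on the controllability of networked MIMO LTI systems. *Int. J. Robust Nonlinear Control*, 28:1778–1788, 2018.

[12] M. Xue and S. Roy. Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems. arXiv:1805.01995, 2018.
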